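# Searching Wiener Processes against a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exactly one of $n\ge3$ Wiener processes has a known nonzero drift. They are observed one at a time until some posterior probability reaches $1-\varepsilon$, where $0<\varepsilon<1/2$ and all prior probabilities lie in $(0,1-\varepsilon)$. We determine when the strategy of always observing the most probable process maximizes, among all strategies, the probability of finishing before a deadline $t$. It does so if and only if the $n-1$ smallest prior probabilities are equal and $t$ is at most a positive, finite critical value $t_c(n,\varepsilon)$. For fixed $n$ we find $t_c$ up to a bounded error as $\varepsilon\to0$. For the same priors, this strategy also minimizes the expectation of every increasing concave function of the search time.

**Introduction.** This paper concerns the search problem of Posner and Rumsey [6] and Zigangirov [8]. There are $n$ Wiener processes, called targets, each with variance $\sigma^2t$. The correct target has drift $\mu t$ and the others have none. Starting from a prior distribution, we observe one target at a time until the first time $T$ at which a posterior probability equals $1-\varepsilon$. The *leader strategy* always searches a target of largest posterior probability. We denote its search time by $T^*$.

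Klimko and Yackel [4, Theorem 3.2] asserted that, for every prior, choosing the leader minimizes $\mathbf E T$ within a class $\mathcal D_{\delta\gamma}$ of strategies with restricted switching. Ernst, Rogers and Zhou [2] found an error in that proof, and gave nonuniform priors for which the leader strategy does not minimize $\mathbf ET$. Recently Simchi, Kochman and Sabag [7] proved that it does minimize $\mathbf ET$, over all strategies, from the uniform prior. They also treat *one-leader* priors, meaning those whose $n-1$ smallest entries are equal. We count the uniform prior among these.

These results compare means. Our purpose is to compare distributions. Jacka, Warren and Windridge [3] solved a related allocation problem in which one strategy is best for every deadline. Doerks, Ekström and Tolonen-Weckström [1] showed that the leader strategy maximizes the probability of a correct guess at a fixed time, when no confidence level is prescribed. The search time $T$ behaves differently from both.

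Our main result is as follows. Let $n\ge3$ and $0<\varepsilon<1/2$, let all prior probabilities lie in $(0,1-\varepsilon)$, and measure time in units of $\sigma^2/\mu^2$. Then the leader strategy maximizes $\Pr(T<t)$ if and only if the prior is one-leader and $t\le t_c(n,\varepsilon)$. For fixed $n$, as $\varepsilon\to0$,

$$t_c=\frac{8n}{n-2}\log\frac1\varepsilon-\frac{12n^2}{(n-2)^2}\log\log\frac1\varepsilon+O(1). \tag{1.1}$$

From a one-leader prior, the leader strategy is still searching at time $t_c$ with probability only $o(\varepsilon^{3/n})$. It therefore minimizes all quantiles of $T$ at once, apart from an extreme upper tail. We also show that, from these priors, it minimizes the expectation of every increasing concave function of $e^{\lambda T}$, where $\lambda=(n-1)/2n^2$. No larger $\lambda$ works for all $\varepsilon$. This covers all discount rates, and taking the logarithm recovers the minimality of $\mathbf ET^*$.

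The idea of measuring progress by the geometric mean of the posterior probabilities is due to [7]. For a deadline that statistic does not suffice, and we combine it with the largest posterior probability and a correction near the stopping boundary.

**2. Preliminaries.** Throughout, $n\ge3$, $0<\varepsilon<1/2$ and $0<p_i(0)<1-\varepsilon$. We rescale so that $\mu=\sigma=1$. Positive constants $c,C$ depend only on $n$ unless otherwise stated.

A strategy is a nonanticipating, possibly randomized, choice of rates $a_j(t)\ge0$ with sum $1$. It yields the observations
$$dY_j=a_j1_{\{j\text{ correct}\}}\,dt+\sqrt{a_j}\,dW_j,$$
where the $W_j$ are independent standard Wiener processes. Weak solutions are allowed. The strategies of [4] are included, with $a_j\in\{0,1\}$.

Put $X_j=\log p_j(0)+Y_j-\frac12\int_0^t a_j$ and call $e^{X_j}$ the *weight* of target $j$. The posterior probabilities are $p_j=e^{X_j}/S$, where $S=\sum_ie^{X_i}$. In the observer's filtration,
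$$dX_j=a_j(p_j-\tfrac12)\,dt+dM_j,$$
where the $M_j$ are orthogonal continuous martingales with $d\langle M_j\rangle=a_j\,dt$. Thus searching target $j$ has generator

$$A_j=\tfrac12\partial_j^2+(p_j-\tfrac12)\partial_j,\qquad \partial_j=\partial/\partial X_j. \tag{2.1}$$

We shall use the notation

$$\begin{gathered}
\alpha=\frac{n-2}{2n},\qquad \lambda=\frac{n-1}{2n^2}=\frac18-\frac{\alpha^2}2,\qquad L=\log\frac{(n-1)(1-\varepsilon)}{\varepsilon},\\
q(z)=\frac{e^z}{e^z+n-1},\qquad w(z)=e^{z/2}+(n-1)e^{-z/2},\qquad g(z)=\frac{e^{-\alpha z}}{w(z)} .
\end{gathered} \tag{2.2}$$

Then $w'/w=q-\frac12$ and $g'/g=\frac1n-q$. Define $z(p)\ge0$ by $q(z(p))=\max_ip_i$. The search ends when $z(p)=L$, and we always write $d=L-z$.

Let $G(p)=(p_1\cdots p_n)^{1/n}$, and define $\zeta(p)\ge0$ by $g(\zeta(p))=G(p)$. By the arithmetic-geometric mean inequality, $\zeta(p)\ge z(p)$, with equality exactly when $p$ is one-leader.

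We next recall the construction of the leader strategy (see [5], [2] and [1, Section 4.1]). Label the targets so that $p_1(0)\ge\dots\ge p_n(0)$. Let $\tau_j(m)$ be the amount of observation needed to bring the weight of target $j$ to $m$ or below. As $m$ is lowered, $\sum_j\tau_j(m)$ grows by jumps. Each jump belongs to a single target, which is searched for the duration of that jump.

The $n-1$ *rivals* of the current leader thus have weights $p_j(0)\wedge m(t)$, $j\ge2$. The level $m(t)$ is continuous, starts at $p_2(0)$, and decreases only when the leading weight equals $m(t)$. Put
$$r(m)=\sum_{j\ge2}p_j(0)\wedge m,\qquad \Lambda=\text{const}-\log r(m)-\sum_{j\ge2}\log(p_j(0)\wedge m),\qquad b(\Lambda)=\log\frac{(n-1)m}{r(m)},$$
with $\Lambda=0$ initially. The process $Z=z(p(t))$ differs from $\sum_jX_j+\Lambda$ by a constant. Hence

$$dZ=(q(Z)-\tfrac12)\,dt+dB+d\Lambda,\qquad Z\ge b(\Lambda), \tag{2.3}$$

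where $B$ is a standard Wiener process and $\Lambda$ increases only when $Z=b(\Lambda)$. We have $0\le b\le\log(n-1)<L$. If $l$ of the numbers $p_2(0),\dots,p_n(0)$ exceed $m$, then

$$b'=-\frac{r(m)-lm}{l\,(r(m)+m)} . \tag{2.4}$$

So $b$ decreases strictly while $m>p_n(0)$, and is zero afterwards. The map $\Lambda\mapsto\Lambda-b(\Lambda)$ has a Lipschitz inverse, so Skorokhod's construction and Picard iteration give (2.3) a unique strong solution.

For a one-leader prior, $b\equiv0$. Then $Z$ is the diffusion with generator $A=\frac12\partial_z^2+(q-\frac12)\partial_z$, reflected at $0$. For this diffusion let
$$u(t,z)=\Pr\nolimits_z(T^*\ge t),\qquad f=-u_t .$$
The function $u$ is nonincreasing in $z$, vanishes at $z=L$, and solves

$$v_t=Av\quad(t>0,\ 0\le z<L),\qquad v_z(t,0)=0. \tag{2.5}$$

The substitution $V=e^{t/8}wv$ turns (2.5) into

$$V_t=\tfrac12V_{zz},\qquad (V_z+\alpha V)(t,0)=0. \tag{2.6}$$

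Part (ii) of the first lemma is the geometric-mean comparison underlying [7]. We include a proof.

**Lemma 2.1.** (i) Suppose target $1$ is the only leader. Put $\rho_1=1$ and $\rho_j=p_j/(1-p_1)$ for $j\ge2$. Then $A_j[v(z(p))]=\rho_j^2\,Av$ for every $C^2$ function $v$.

(ii) For every $p$, every $j$ and every $C^2$ function $\Phi$,
$$A_j\Phi(G)=-\lambda G\Phi'+\tfrac12(p_j-\tfrac1n)^2G^2\Phi'',\qquad |p_j-\tfrac1n|\le q(\zeta(p))-\tfrac1n .$$

*Proof.* We have $\partial_1z=1$, and for $j\ge2$ we have $\partial_jz=-\rho_j$ and $\partial_j\rho_j=\rho_j(1-\rho_j)$. Also $\partial_jG=(\frac1n-p_j)G$ and $\partial_jp_j=p_j(1-p_j)$. Substitution in (2.1) gives both identities.

If $p_j\ge1/n$, the inequality follows from $\zeta\ge z$. If $p_j=(1-x)/n$ with $0<x<1$, then
$$(nG)^n\le(1-x)\Big(1+\frac x{n-1}\Big)^{n-1}\le(1+x)\Big(1-\frac x{n-1}\Big)^{n-1},$$
because $\operatorname{artanh}x\ge(n-1)\operatorname{artanh}\frac{x}{n-1}$. The last expression is the value of $(ng)^n$ where $q=(1+x)/n$. Hence $q(\zeta)\ge(1+x)/n$. ∎

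**Lemma 2.2.** Let $v$ be a smooth solution of (2.5), and write $v(t,z)=\Phi(t,g(z))$. Then $\Phi$ is $C^{1,2}$ up to $g=1/n$, and for $z>0$

$$v_t-\frac{\lambda v_z}{q-1/n}=\tfrac12(q-\tfrac1n)^2g^2\Phi_{gg}. \tag{2.7}$$

Wherever $\Phi_{gg}(t,G(p))\le0$, we have $(A_j-\partial_t)[v(t,\zeta(p))]\ge0$ for all $j$. Moreover, $J=-gg'\Phi_{gg}$ vanishes at $z=0$ and satisfies

$$J_t=\tfrac12J_{zz}+\tfrac12\coth(z/2)\,J_z-\frac{J}{4\sinh^2(z/2)} . \tag{2.8}$$

*Proof.* Let $I=\Phi-g\Phi_g$. With $V$ as in (2.6),
$$I=v+\frac{v_z}{q-1/n}=\frac{n}{2(n-1)}\cdot\frac{V_z+\alpha V}{e^{t/8}\sinh(z/2)} .$$
The function $V_z+\alpha V$ solves the heat equation and vanishes at $z=0$, so it has a smooth odd extension. Therefore $I$ is smooth and even in $z$, and $I_t=\frac12I_{zz}+\frac12\coth(z/2)I_z$. Since $J=I_z$, this gives (2.8). Since $g'$ has a simple zero at $0$, it also gives the regularity of $\Phi$.

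The chain rule gives $Av=-\lambda g\Phi_g+\frac12(q-\frac1n)^2g^2\Phi_{gg}$, which is (2.7). Comparing this with Lemma 2.1(ii) gives the remaining assertion. ∎

**Definition 2.1.** Let $U(t,p)$ be continuous on $O=\{0<t<t_0,\ z(p)<L\}$, viewed as an open set in the variables $(t,X)$. A *support* for $U$ at a point is a $C^{1,2}$ function $\varphi$ such that $\varphi\le U$ near the point, while at the point itself $\varphi=U$ and $(A_j-\partial_t)\varphi\ge0$ for all $j$.

**Lemma 2.3.** Suppose $U$ has a support at every point of $O$, and $U(t,p)\le u(t,z(p))$. Then $\Pr(T\ge t)\ge U(t,p(0))$ for every strategy and every $t\in(0,t_0)$.

*Proof.* We have
$$S(A_j-\partial_t)\varphi=(\tfrac12\partial_j^2-\tfrac12\partial_j-\partial_t)(S\varphi),$$
and the operator on the right has constant coefficients. Apply the proof of the weak maximum principle to the supports. It shows that, on any rectangle in $O$ parallel to the $(t,X_j)$ plane, $SU$ lies below the solution with the same parabolic boundary values. This property survives translation and averaging, and hence mollification of $SU$. So $U$ is a locally uniform limit of smooth functions satisfying all $n$ differential inequalities.

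By Itô's formula, $U(t,p(0))\le\mathbf E\,U(t-\tau,p(\tau))$ whenever $\tau$ is the exit time from a compact subset of $O$. Bound $U$ by $u$ and let $\tau\uparrow T\wedge t$. The bound is at most $1$, and it tends to $0$ on $\{T<t\}$. ∎

We close the section with estimates for $u$. Let
$$k(t,x)=\frac{e^{-x^2/2t}}{\sqrt{2\pi t}},\qquad h(t,x)=\frac xt\,k(t,x),\qquad \Gamma(t,x)=h(t,x)+2\alpha\int_0^\infty e^{\alpha x'}h(t,x+x')\,dx' .$$
Write $f=NF$, where $N(t,z)=e^{-t/8}w(L)/w(z)$.

**Lemma 2.4.** We have

$$h(t,d)\le F(t,z)\le h(t,d)+\Gamma(t,L+z), \tag{2.9}$$

the lower bound being asserted when $\alpha L\ge1$ or $t\le L^2$. For $x\ge32$,

$$h(t,x)\le\Gamma(t,x)\le C\exp(\alpha^2t/2-\alpha x-64/t). \tag{2.10}$$

*Proof.* Let $R$ solve the heat equation on $(0,L)$, with zero initial values, zero values at $L$, and
$$(R_z+\alpha R)(t,0)=-(L/t-1/L+\alpha)\,h(t,L).$$
The Laplace transforms of $F$ and of $h(t,L-z)+R$ solve the same boundary value problem, with value $1$ at $L$. Hence $F=h(t,d)+R$.

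The comparison principle applies, since division by $e^{t/8}w$ gives a Neumann problem. Under either stated condition the right side above is nonpositive up to time $t$, so $R\ge0$. The function $\Gamma(t,L+z)$ satisfies the same equation, initial condition and condition at $0$ as $R$, and is nonnegative at $L$. So $R\le\Gamma(t,L+z)$.

Integration by parts gives
$$\Gamma(t,x)=e^{\alpha^2t/2-\alpha x}\Big[\big(\tfrac xt+2\alpha\big)k(t,x-\alpha t)+2\alpha^2\int_{x-\alpha t}^\infty k(t,x')\,dx'\Big].$$
The bracket is bounded for $t\ge1$. For $t\le1$ and $x\ge32$ it is at most $Ce^{-x^2/16t}$. This proves (2.10). ∎

**Lemma 2.5.** Let $\omega_1$ be the largest eigenvalue of $\frac12\partial_z^2$ under the conditions $\phi'(0)+\alpha\phi(0)=0$, $\phi(L)=0$. Then $\omega_1\ge-\pi^2/8L^2$, and $\omega_1\to\alpha^2/2$ as $L\to\infty$. For each fixed $L$ and $z<L$, both $u(t,z)$ and $-u_z(t,L)$ are bounded below by positive multiples of $e^{(\omega_1-1/8)t}$. For large $L$,

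$$-u_z(t,L)\ge c\,e^{-t/8}e^{\alpha^2t/2-2\alpha L},\qquad 0<t\le4L/\alpha. \tag{2.11}$$

*Proof.* The test function $\cos(\pi z/2L)$ gives $\omega_1\ge-\pi^2/8L^2$. Let $\phi_i$ be orthonormal eigenfunctions, with eigenvalues $\omega_i$ and $\phi_1>0$ on $[0,L)$. Comparison with a multiple of $e^{(\omega_1-1/8)t}\phi_1/w$ gives the bound on $u$.

Green's identity gives $(\frac14-2\omega_i)\int_0^L w\phi_i=-w(L)\phi_i'(L)$. In particular $\omega_1<1/8$. Expanding $e^{t/8}wu$ in the $\phi_i$, we obtain
$$-u_z(t,L)=\sum_i\frac{\phi_i'(L)^2}{1/4-2\omega_i}\,e^{(\omega_i-1/8)t}.$$
Every term is positive, so we may keep only the first. For large $L$, $\phi_1$ is proportional to $\sinh\theta(L-z)$, where $\theta=\alpha\tanh\theta L=\alpha-O(e^{-\alpha L})$. Then $\omega_1=\theta^2/2$ and $\phi_1'(L)^2\ge ce^{-2\alpha L}$, which gives (2.11). ∎

**3. Main Results.** We begin with the costs for which the geometric mean alone is enough.

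**Theorem 3.1.** Let the prior be one-leader, and let $\psi$ be continuous, nondecreasing and concave on $[1,\infty)$. Then every strategy satisfies
$$\mathbf E\,\psi(e^{\lambda T^*})\le\mathbf E\,\psi(e^{\lambda T}).$$
On the other hand, if $\lambda<\lambda'\le1/8$ and $\varepsilon$ is small enough, then $\mathbf Ee^{\lambda'T^*}=\infty$, while $\mathbf Ee^{\lambda'T}<\infty$ for some other strategy.

*Proof.* The function
$$v(t,z)=\mathbf E_z\min(1,e^{\lambda(T^*-t)})=e^{-\lambda t}\Big(1+\lambda\int_0^te^{\lambda t'}u(t',z)\,dt'\Big)$$
solves (2.5), with $v(0,z)=1$ and $v(t,L)=e^{-\lambda t}$.

Let $z<z'<L$, and let $\tau$ be the passage time of $Z$ from $z$ to $z'$. Since $e^{\lambda t}g(Z_t)$ is a positive local martingale, $\mathbf Ee^{\lambda\tau}\le g(z)/g(z')$. For $z'$ near $z$, the strong Markov property and Jensen's inequality give
$$v(t,z)\le v\Big(t-\frac1\lambda\log\frac{g(z)}{g(z')},\,z'\Big).$$
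Letting $z'\downarrow z$ shows that the left side of (2.7) is nonpositive. Hence $\Phi_{gg}\le0$.

Now take any strategy, and let $T'\le T$ be the first time that $\zeta(p)=L$. By Lemma 2.2 and Itô's formula up to time $T'\wedge t$,
$$v(t,z)\le\mathbf E\min(1,e^{\lambda(T'-t)})\le\mathbf E\min(1,e^{\lambda(T-t)}).$$
This is the first assertion for $\psi(x)=\min(x,e^{\lambda t})$. Mixtures, monotone limits and added constants give every $\psi$.

If $\lambda'>\lambda$, then $1/8-\omega_1<\lambda'$ for small $\varepsilon$, so $\mathbf Ee^{\lambda'T^*}=\infty$ by Lemma 2.5. Instead, search targets $2,\dots,n$ in turn, each until its weight falls to $e^{-L}p_1(0)$ or the search ends. The search is over by the end of the last stage. Given the correct target, each stage lasts at most the exit time of a Wiener process with drift $\pm\frac12$ from an interval of length $2L$. Such a time has a finite exponential moment of order $1/8$. ∎

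We turn to deadlines. Let $K>0$ be a constant, to be chosen, and put
$$P=\frac{-u_z}{q-1/n},\qquad Q=Ke^{-\lambda t}g(z),\qquad s=\sqrt{\frac t{1+t}} .$$
By (2.7), $u$ is concave in $g$ where $f\ge\lambda P$. The function $\tilde u=u-Q$ solves (2.5), and

$$\tilde u_z=(q-\tfrac1n)(Q-P),\qquad -\tilde u_t=f-\lambda Q. \tag{3.1}$$

**Lemma 3.1.** Let $\eta>0$. Suppose that one of the following holds:

(a) $\vartheta=(1+t_0)^{3/2}e^{\alpha^2t_0/2-2\alpha L}$ is sufficiently small, depending only on $n$ and $\eta$;

(b) $t_0$ is sufficiently small, depending on $n$, $\varepsilon$ and $\eta$.

Then $K$ can be chosen so that, for $0<t\le t_0$ and $0<z<L$:

(i) if $q(z)\le\frac12$, then $P<Q$;

(ii) if $d\le s$, then $q>\frac12$, $P>Q$, $f\ge\frac15d\,t^{-3/2}e^{-t/8}$ and $Q\le\eta(1+t)^{-3/2}e^{-t/8}$;

(iii) if $d\ge s/5$, then $f\ge\lambda\min(P,Q)$.

*Proof.* We may take $\eta$ small. In case (a), $L$ is large because $\vartheta\ge e^{-2\alpha L}$. In both cases, therefore, both bounds in (2.9) hold, and $q>\frac12$ for $d\le2s$. Integrating $\frac12(w^2u_z)_z=-w^2f$ gives

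$$\frac PN=\frac2{q-1/n}\int_0^z\frac{w(z-x)}{w(z)}\,F(t,z-x)\,dx. \tag{3.2}$$

It suffices to establish (i) together with

$$Q\le\eta(1+t)^{-3/2}e^{-t/8}\quad\text{for }d\le8, \tag{3.3}$$

$$f\ge\lambda P\quad\text{for }d\ge\min(\sqrt t,8). \tag{3.4}$$

Indeed, for $d\le s$ the inequality $F\ge h$ gives the bound on $f$ in (ii). With (3.2) and (3.3) it also gives
$$P\ge ce^{-t/8}\int_s^{2s}h(t,x)\,dx\ge c(1+t)^{-3/2}e^{-t/8}>Q .$$
For $s/5\le d\le\min(\sqrt t,8)$ it gives $f\ge c(1+t)^{-3/2}e^{-t/8}\ge\lambda Q$.

We also note that if $f\ge\lambda P$ at one point $z_1\in(0,L)$ for all $t\le t_0$, then $f\ge\lambda P$ for all $z\le z_1$ and $t\le t_0$. To see this, take $v=u$ in Lemma 2.2. On $[0,z_1]$ the function $u$ is smooth up to $t=0$, where it equals $1$. So $J$ vanishes at $t=0$ and at $z=0$, and $J\le0$ at $z_1$. Equation (2.8) excludes a positive maximum elsewhere.

*Case (a).* Take $K=K_0w(L)e^{-\alpha L}$, so that $Q/N=K_0e^{\alpha^2t/2-\alpha(L+z)}$. For $z\le\log(n-1)$ we have $q-1/n\ge cz$, and (2.9), (2.10) and (3.2) give $P/N\le Ce^{\alpha^2t/2-\alpha L}$. Hence (i) holds for a suitable $K_0=K_0(n)$. Then (3.3) holds for small $\vartheta$.

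Suppose next that $d=8$ or $\sqrt t\le d\le8$. In either case, for $x\ge0$,
$$h(t,d+x)\le(1+x/8)\,h(t,d),\qquad h(t,d)\ge c(1+t)^{-3/2}e^{-32/t}.$$
We also have
$$\frac{w(z-x)}{w(z)}\le e^{-x/2}\big(1+(n-1)e^{x-z}\big),\qquad \int_0^\infty e^{-x/2}(1+x/8)\,dx=\frac52,$$
and $2\lambda/(q-\frac1n)\to1/n$ as $L\to\infty$.

Insert the upper bound (2.9) in (3.2). The term $h$ contributes at most $(\frac5{2n}+o(1))h(t,d)$ to $\lambda P/N$, where $o(1)$ refers to $L\to\infty$ and is uniform in $t$ and $d$. By (2.10) and $\alpha<\frac12$, the term $\Gamma$ contributes at most
$$Ce^{\alpha^2t/2-2\alpha L-64/t}\le C\vartheta\,h(t,d).$$
Since $\frac5{2n}\le\frac56$, we obtain $\lambda P/N\le h(t,d)\le F$ for small $\vartheta$. The observation above, with $z_1=L-8$, completes (3.4).

*Case (b).* Here constants may depend on $\varepsilon$. Fix $K$ so small that (3.3) holds for $t\le1$. As $t\to0$, $P\to0$ uniformly on $z\le\log(n-1)$, which gives (i).

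For $\sqrt t\le d\le L/2$, (2.9) and (3.2) give
$$P/N\le Ck(t,d)+Ct^{-3/2}e^{-L^2/2t}.$$
Here $k(t,d)\le\sqrt t\,h(t,d)$ and $h(t,d)\ge ct^{-1}e^{-L^2/8t}$. So $\lambda P/N\le h(t,d)$ for small $t$. The observation above, with $z_1=L/2$, completes (3.4). ∎

The next lemma contains the main construction.

**Lemma 3.2.** There is $\eta=\eta(n)>0$ with the following property. If (i)–(iii) of Lemma 3.1 hold, then $\Pr(T\ge t)\ge\Pr(T^*\ge t)$ for every one-leader prior, every strategy and every $t\in(0,t_0)$.

*Proof.* We construct a function $U$ that satisfies the hypotheses of Lemma 2.3 and equals $u(t,z(p))$ at one-leader points.

*Step 1. Away from the boundary.* Define

$$U_1(t,p)=Ke^{-\lambda t}G(p)+\max\{\tilde u(t,z'):\ z(p)\le z'\le\zeta(p)\wedge L\}. \tag{3.5}$$

This function is continuous. On the indicated range $g(z')\ge G(p)$, so $U_1\le u(t,z(p))$, with equality at one-leader points.

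Consider a point with $L-z(p)\ge s/5$, and let $z'$ attain the maximum. By (ii) and (3.1), $\tilde u$ is strictly decreasing in $z$ where $d\le s$. So $L-z'\ge s/5$, and (iii) applies at $z'$. By (3.1), one of the following cases occurs, with $P,Q,f$ evaluated at $(t,z')$.

1. $z(p)<z'<\zeta(p)$. Then $P=Q$, so $f\ge\lambda Q$. Take $\varphi=Ke^{-\lambda t}G+\tilde u(t,z')$, with $z'$ held fixed. Since $(A_j-\partial_t)(e^{-\lambda t}G)=0$, we get $(A_j-\partial_t)\varphi=f-\lambda Q\ge0$.

2. $z'=\zeta(p)$, and either $P\le Q$ or $z'=0$. Take $\varphi=u(t,\zeta(\cdot))$. If $z'>0$, then $f\ge\lambda P$, so $\Phi_{gg}\le0$. If $z'=0$, the same follows from (i), (iii) and continuity. Lemma 2.2 gives $(A_j-\partial_t)\varphi\ge0$.

3. $z'=z(p)>0$ and $P\ge Q$. By (i), the leader has probability above $\frac12$ and is unique. Take $\varphi=Ke^{-\lambda t}G+\tilde u(t,z(\cdot))$. By Lemma 2.1,
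$$(A_j-\partial_t)\varphi=(1-\rho_j^2)(f-\lambda Q), \tag{3.6}$$
which is nonnegative by (iii).

In each case $\varphi$ comes from a choice in (3.5) that remains admissible nearby. Hence $\varphi$ is a support for $U_1$.

*Step 2. The layer $0<d<s/5$.* Here the leader is unique; call it target $1$. Let $\xi=(\rho_2,\dots,\rho_n)$, and let $y\le1$ be the Euclidean distance of $\xi$ from the uniform vector. The maximum in (3.5) is attained at $z(p)$, so
$$U_1=u-Q\,\Xi,\qquad \Xi=1-\prod_{j\ge2}\big((n-1)\rho_j\big)^{1/n}.$$
On the closed simplex, $\Xi$ vanishes only at the uniform vector, where it has a nondegenerate minimum. Therefore $cy^2\le\Xi\le Cy^2$.

By (3.6), $U_1$ is its own support where $f\ge\lambda Q$. But $f$ vanishes at $d=0$, so a second function is needed. Put
$$U_2=u-\Psi,\qquad \Psi=M\nu H,\qquad \nu=s^2t^{-3/2}e^{-t/8},\qquad H=d\,y^2\Big(1+\frac{\kappa y}{d+\kappa y}-\frac ds\Big),$$
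with positive constants $M,\kappa$ to be chosen. For $d>0$ this function is $C^2$ in $\xi$. In the layer, differentiation gives
$$\tfrac45d\,y^2\le H\le2d\,y^2,\qquad H_d\ge0,\qquad H_{dd}=-\frac{2\kappa^2y^4}{(d+\kappa y)^3}-\frac{2y^2}s,$$
$$|H_{dy}|\le Cy,\qquad |H_y|\le Cd\,y,\qquad |H_{yy}|\le Cd,\qquad |\Psi_t|\le5M\nu d\,y^2/s^2,$$
where $C$ does not depend on $\kappa$. Now $A=\frac12\partial_d^2-(q-\frac12)\partial_d$, with $q>\frac12$ and $d<s/5$. Hence

$$(A_1-\partial_t)U_2=\Psi_t-A\Psi\ge M\nu\frac{\kappa^2y^4}{(d+\kappa y)^3}\ge0. \tag{3.7}$$

Let $j\ge2$ and $\rho=\rho_j$. Then $\partial_jd=\rho$. The vector $\xi'=\partial_j\xi$ satisfies $|\xi'|\le\sqrt2\rho(1-\rho)$ and $\partial_j\xi'=(1-2\rho)\xi'$. Thus
$$A_j\Psi=\rho^2A\Psi+\rho\,\nabla_\xi\Psi_d\cdot\xi'+\tfrac12\nabla_\xi^2\Psi(\xi',\xi')-q\rho\,\nabla_\xi\Psi\cdot\xi' .$$
The Hessian of $H$ in $\xi$ has eigenvalues $H_{yy}$ and $H_y/y$. So, for an absolute constant $C_1$,

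$$(A_j-\partial_t)U_2\ge(1-\rho^2)(f+\Psi_t)+\rho^2M\nu\frac{\kappa^2y^4}{(d+\kappa y)^3}-C_1M\nu\rho^2(1-\rho)(y+d). \tag{3.8}$$

By (ii), $f\ge\nu d/(5s^2)$. Hence $f+\Psi_t\ge\nu d/10$ if $M\le1/50$.

Choose $\kappa=1/(8C_1)$. If $d\le\kappa y$, the middle term of (3.8) is at least $C_1M\nu\rho^2y$, and it absorbs the part of the last term containing $y$. If $d>\kappa y$, then $y<d/\kappa$. In both cases the right side of (3.8) is at least
$$(1-\rho)\,\nu d\,\big[\tfrac1{10}-C_1M(1+1/\kappa)\big].$$
This is nonnegative for small $M$. So $U_2$ satisfies all $n$ inequalities throughout the layer.

*Step 3. Joining the two functions.* Let $U=\max(U_1,U_2)$ in the layer, and $U=U_1$ elsewhere.

At a point of the layer where $f<\lambda Q$,
$$\Psi\le10Mfy^2\le10M\lambda Qy^2\le Q\,\Xi,$$
provided $M=M(n)$ is small enough. There $U=U_2$, and $U_2$ is a support. At every other point of the layer, the larger of $U_1$ and $U_2$ is a support.

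With $M$ now fixed, for $s/10\le d<s/5$ we have
$$\Psi\ge\tfrac2{25}M(1+t)^{-3/2}e^{-t/8}y^2\ge Q\,\Xi$$
by (ii), provided $\eta=\eta(n)$ is small enough. Hence $U=U_1$ for $d\ge s/10$. It follows that $U$ is continuous, and that Step 1 supplies supports outside the layer.

Finally, $U\le u(t,z(p))$, with equality at one-leader points. Lemma 2.3 completes the proof. ∎

The next two lemmas show when the leader strategy can be beaten. We say that it *fails at $t$* if some strategy has $\Pr(T\ge t)<\Pr(T^*\ge t)$.

**Lemma 3.3.** For fixed $\varepsilon$ and every sufficiently large $t$, the leader strategy fails at $t$ from some one-leader prior. There is also a constant $C_2=C_2(n)$ such that the same is true whenever $L$ is large, $t\le4L/\alpha$ and $t^{3/2}e^{\alpha^2t/2-2\alpha L}\ge C_2$.

*Proof.* Start from weights $(e^{L-d},1,\dots,1)$ with $d$ small, and search only target $2$. The search ends if $X_2$ falls to $-\delta$, where $e^{-\delta}+n-2=(n-1)e^{-d}$. Thus $\delta\sim(n-1)d$. It also ends if $X_2$ rises to
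$$L+\log\frac{e^{L-d}+n-2}{n-1}.$$
Since $n\ge3$, there is $L'<2L$ such that, for all small $d$, the search is over once $X_2+\delta$ leaves $(0,L')$.

On $[0,t]$, the law of $X_2$ has density
$$e^{-t/8}\big[(1-p_2(0))e^{-X_2(t)/2}+p_2(0)e^{X_2(t)/2}\big]$$
with respect to Wiener measure, and $p_2(0)\le e^{d-L}$. Let $D(t)=\limsup_{d\to0}\Pr(T\ge t)/d$. The leader strategy fails at $t$ for small $d$ as soon as $D(t)<-u_z(t,L)$.

The sine expansion on $(0,L')$ gives
$$D(t)\le C(n,\varepsilon)\,e^{-t/8-\pi^2t/(2L'^2)},\qquad t\ge1.$$
Since $L'<2L$, Lemma 2.5 gives the first assertion.

For the second, use the density $k(t,x-\delta)-k(t,x+\delta)\sim2\delta h(t,x)$ of the Wiener process killed at $0$. It gives
$$D(t)\le2(n-1)e^{-t/8}\int_0^{2L}\big(e^{-x/2}+e^{x/2-L}\big)h(t,x)\,dx .$$
For $t\le4L/\alpha$, splitting the integral at $x=L$ bounds it by
$$Ct^{-3/2}\big(1+L^2e^{-L/2}+L^2e^{-\alpha L/8}\big)\le Ct^{-3/2}.$$
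Comparison with (2.11) finishes the proof. ∎

**Lemma 3.4.** If the prior is not one-leader, the leader strategy fails at every deadline.

*Proof.* Fix a deadline $\bar t>0$. We have $p_2(0)>p_n(0)$; fix $m_0$ strictly between them. For small $d$, with positive probability the leader strategy brings $Z$ to $L-d$ before time $\bar t/2$ while $m\ge m_0$. It suffices to improve on it from all such states, for one small $d$ and all remaining times $t\in[\bar t/2,\bar t]$. Constants in this proof may depend on the prior, $\varepsilon$ and $\bar t$, but are uniform in $d$ and in these states and times.

From such a state, search a largest rival until $Z$ leaves $(L-2d,L)$, and then follow the leader. The exit time $\tau$ satisfies $\mathbf E\tau=O(d^2)$ and $\mathbf E\tau^2=O(d^4)$. Since $q(Z)$ is a martingale during this stage, the probability $\pi_d$ of exit at $L-2d$ is the same as if the leader had been searched (compare [4, Theorem 2.1]). Moreover $\pi_d\to\frac12$. On that exit, the rival's weight has risen by an amount of exact order $d$.

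Let $v(t,z)$ be $\Pr(T^*\ge t)$ from $Z=z$ with the rival weights as they were before this stage. Let $v^+(t,z)$ be the same probability with the raised weight. We claim that

$$v^+(t',L-2d)\le v(t',L-2d)-cd^2,\qquad \bar t/4\le t'\le\bar t. \tag{3.9}$$

Both probabilities are governed by (2.3) with the same function $b$. For $v$ we start $\Lambda$ at $0$. For $v^+$ we extend $b$ to the left and start at $-\Delta$, where $\Delta$ is of exact order $d$. By (2.4), there are constants $\beta\in(0,1]$ and $\Lambda_1>0$ such that $b'\le-\beta$ on $[-\Delta,\Lambda_1]$. Drive the two solutions $(Z,\Lambda)$ and $(Z^+,\Lambda^+)$ by the same $B$, and write
$$\Theta=Z^+-Z=\Sigma+\Delta+\Lambda^+-\Lambda,\qquad \Sigma(t)=\int_0^t\big(q(Z^+)-q(Z)\big).$$
At a *contact time*, meaning a time when $Z=b(\Lambda)$, we have

$$\Theta\ge b(\Lambda+\Theta-\Sigma-\Delta)-b(\Lambda). \tag{3.10}$$

As long as $\Sigma>-\Delta$, (3.10) forces $\Theta\ge0$ at contact times, since $b$ is nonincreasing. While $\Theta<0$ we therefore have $d\Theta\ge\Theta\,dt$, and Gronwall's inequality prevents $\Theta$ from becoming negative. It follows that $\Theta\ge0$ and $\Sigma\ge0$ at all times.

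At a contact time with $\Lambda\le\Lambda_1$, (3.10) now gives $\Theta\ge\beta\Delta/2$. Between contact times $\Theta$ does not decrease. So $\Theta\ge\beta\Delta/2$ from the first contact time until $\Lambda$ exceeds $\Lambda_1$.

Let $z_1$ be the midpoint of $(\log(n-1),L)$. With probability at least $cd$, by time $t'/2$ the process $Z$ has made a contact and then climbed to $z_1$, without reaching $L$ and with $\Lambda\le\Lambda_1$. Given this, with probability at least $c\Delta$ it stays above $\log(n-1)$ until time $t'$, with its maximum over that period in $(L-\beta\Delta/2,L)$. This last estimate is standard for a Wiener process, and on these paths the law of $Z$ has a density bounded below with respect to Wiener measure. On the combined event, $Z^+$ reaches $L$ before $t'$ and $Z$ does not. Since $Z^+\ge Z$ always, (3.9) follows.

The function $v$ is a bounded solution of $v_t=Av$ for $\log(n-1)<z<L$, and it vanishes at $L$. Boundary regularity gives $|v_t(t',L-2d)|\le Cd$ for $t'\in[\bar t/4,\bar t]$. The modified strategy therefore satisfies
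$$\begin{aligned}\Pr(T\ge t)&\le\pi_d\,v(t,L-2d)-cd^2+Cd\,\mathbf E\tau+C\Pr(\tau\ge t/2)\\&\le\pi_d\,v(t,L-2d)-cd^2+Cd^3.\end{aligned}$$
The leader strategy satisfies $\Pr(T^*\ge t)\ge\pi_d\,v(t,L-2d)$. For small $d$ the modification is strictly better. ∎

These lemmas combine to give the main theorem.

**Theorem 3.2.** Let $n\ge3$ and $0<\varepsilon<1/2$. There is a number $t_c=t_c(n,\varepsilon)\in(0,\infty)$ with the following property. For every prior with $0<p_i(0)<1-\varepsilon$ and every $t>0$, the leader strategy maximizes $\Pr(T<t)$ over all strategies if and only if the prior is one-leader and $t\le t_c$.

For fixed $n$, as $\varepsilon\to0$, the value $t_c$ satisfies (1.1), and $\Pr(T^*\ge t_c)=o(\varepsilon^{3/n})$ uniformly over one-leader priors.

*Proof.* By Lemma 3.4 we need only consider one-leader priors. Let $t_c$ be the infimum of the deadlines at which the leader strategy fails from some such prior. Lemmas 3.1(b) and 3.2 give $t_c>0$, and Lemma 3.3 gives $t_c<\infty$. The leader strategy is optimal for $t<t_c$ by definition. It is optimal for $t=t_c$ because $\Pr(T\ge t)$ is left continuous.

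Let $t>t_c$. Choose $t'<t$, a point $z'<L$, and a strategy from $z'$ with $\Pr(T\ge t')<u(t',z')$. By continuity, $\Pr(T\ge t')<u(t'+\gamma,z')$ for some $\gamma\in(0,t-t')$. From any one-leader prior, with positive probability $Z$ visits $z'$ during $[t-t'-\gamma,\,t-t']$ before the search ends. At the first such visit, relabel the targets and change to the chosen strategy. This strictly lowers $\Pr(T\ge t)$. So the leader strategy fails at $t$ from every one-leader prior.

Next put
$$t=\frac{4L}\alpha-\frac3{\alpha^2}\log L+x,$$
with $x$ fixed. As $L\to\infty$, both $t^{3/2}e^{\alpha^2t/2-2\alpha L}$ and $(1+t)^{3/2}e^{\alpha^2t/2-2\alpha L}$ tend to $(4/\alpha)^{3/2}e^{\alpha^2x/2}$. If $x$ is sufficiently negative, Lemmas 3.1(a) and 3.2 give $t_c\ge t$ for large $L$. If $x$ is sufficiently positive, Lemma 3.3 gives $t_c\le t$ for large $L$. Since $L=\log(1/\varepsilon)+O(1)$, this proves (1.1).

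Finally, for large $L$, Lemma 2.4 gives $f(t,0)\le Ce^{L/n-\lambda t}$ for all $t$. Hence
$$u(t_c,z)\le u(t_c,0)\le Ce^{L/n-\lambda t_c}.$$
Since $\lambda t_c/L\to\frac{4(n-1)}{n(n-2)}>\frac4n$, the right side is $o(\varepsilon^{3/n})$. ∎

**4. Remarks and Extensions.** For $n\ge3$ and a one-leader prior, no strategy is best for all deadlines. Such a strategy would have a search time stochastically no larger than $T^*$ and, by Theorem 3.1, a mean no smaller. The two laws would then agree, which contradicts $t_c<\infty$. For $n=2$ the question does not arise, since all strategies give the same law for $T$.

The two theorems can be combined. From a one-leader prior, the leader strategy minimizes $\mathbf E\int_0^Te^{\lambda t}\chi(t)\,dt$ whenever $\chi\ge0$ is measurable and $\chi(t)\le\chi(t')$ for all $t\ge t_c$ and $t'\le t$. Indeed, $\min(\chi,\chi(t_c))$ is nonincreasing and is covered by Theorem 3.1. The remainder is nonnegative and supported in $[0,t_c]$, so it is covered by Theorem 3.2. For example, for fixed $n$ and $r>0$, the leader strategy minimizes $\mathbf E(1+T)^r$ from these priors for all sufficiently small $\varepsilon$.

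We have not found the best strategy in the cases where the leader strategy fails, nor the bounded term in (1.1). Theorem 3.2 also leaves open which priors, beyond the one-leader priors, make the leader strategy optimal for the mean.

**References**

1. Doerks, H., Ekström, E. and Tolonen-Weckström, T. [2026]. The Brownian scanning problem over a fixed horizon. arXiv:2612.07553.

2. Ernst, P. A., Rogers, L. C. G. and Zhou, Q. [2020]. When is it best to follow the leader? Stochastic Process. Appl. 130, 3394-3407.

3. Jacka, S., Warren, J. and Windridge, P. [2011]. Minimizing the time to a decision. Ann. Appl. Probab. 21, 1795-1826.

4. Klimko, E. M. and Yackel, J. [1971]. Optimal search strategies for Wiener processes. Mimeograph Series No. 266, Department of Statistics, Purdue University. Published in Stochastic Process. Appl. 3 (1975), 19-33.

5. Mandelbaum, A. [1987]. Continuous multi-armed bandits and multiparameter processes. Ann. Probab. 15, 1527-1556.

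6. Posner, E. C. and Rumsey, H. [1966]. Continuous sequential decision in the presence of a finite number of hypotheses. IEEE Trans. Information Theory IT-12, 248-255.

7. Simchi, T. Y., Kochman, Y. and Sabag, O. [2027]. Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.

8. Zigangirov, K. Sh. [1966]. On a problem in optimal scanning. Theory Probab. Appl. 11, 294-298.
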